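# Meta-Alignment Through Selection: The Optimal Regret Exponent of Turn-Wise Best-of-N for Linear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-aware meta-alignment trains one base model so that best-of-$N$ sampling can adapt it to many preferences. When selection happens once per output, this can require $N$ to be exponential in the number $m$ of criteria. We show that two samples suffice when selection is repeated over many turns, because the accepted responses remain in the context.

Suppose that the user's reward is a fixed, unknown convex combination of $m$ known bounded criteria. For every $N\ge2$, we construct one base model whose regret over $H$ turns is $\tilde O(\mathrm{poly}(m)\,H^{1/(N+1)})$ for every user. Regret is measured on the prompts encountered, against the user's best policy with likelihood ratio at most $L$ to a reference model. The base model is never told the preference, never sees a rejected candidate, and has likelihood ratio $O(LH^3)$. The exponent $1/(N+1)$ is optimal when $m$ is at least a constant multiple of $\log H$. In contrast, optimizing the meta-alignment objective greedily at each turn can give linear regret for exponentially many turns. Our construction is explicit, but we do not claim that it is computationally efficient.

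## 1 Introduction

Users of a language model weigh criteria such as helpfulness, safety and brevity differently, and serving a separate model for each weighting is impractical. Takakura et al. (2026) proposed *inference-aware meta-alignment* (IAMA) as an alternative. One base model is trained so that an inference-time procedure, typically best-of-$N$ (BoN) sampling, can adapt it to each preference. They showed that the BoN training objective is concave and gave a convergent algorithm for it. They also noted that users can make the selection themselves, so the provider need not know their preferences.

Their analysis says how to find the best base model. It does not say how good that model is, although the purpose of IAMA is to make a small budget $N$ sufficient. For a single selection the answer is discouraging. With $m$ criteria there can be exponentially many users who each want a different response, and $N$ samples contain at most $N$ of these responses.

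In practice, selection is often repeated. A user may pick one of several answers at each turn of a conversation, or a reward model may pick one of several continuations for each block of a long response (Mudgal et al., 2024). The rejected candidates are discarded, and the accepted one becomes part of the context. This leads to our question: *Can one base model with a constant sampling budget match every user's specialist, if it sees only the responses that were accepted?*

We show that it can for linear preferences, and we determine the rate. Each accepted response is a biased sample from the model's own distribution, and the bias carries information about the user. A suitable base model turns this bias into adaptation, with no change to its parameters or to the selection rule.

Our contributions are as follows.

- **Upper bound.** Suppose that rewards are convex combinations of $m$ known criteria. For every $N\ge2$, one base model has regret $\tilde O(m^4(H^{1/(N+1)}+m))$ for all users and all prompt sequences (Theorem 5.1). The comparison is made turn by turn with specialists of bounded likelihood ratio. The regret bound depends neither on that ratio nor on the number of responses.
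- **Lower bound.** If $m\ge32\log H+4$ and $H^{1/(N+1)}\ge 8N$, every base model has worst-case regret $\Omega(H^{1/(N+1)}/N)$ (Theorem 5.3). This holds even with i.i.d. prompts and visible rejected candidates. For best-of-two, the optimal dependence on the horizon is therefore $H^{1/3}$.
- **Separation.** On one instance, IAMA with a single selection needs $N=e^{\Omega(m)}$ to avoid linear regret. Applying IAMA greedily at each turn, with the exact posterior over users, needs $NH=e^{\Omega(m)}$ (Proposition 3.1). On the same instance, our model has vanishing average regret with $N=2$ and $H=\mathrm{poly}(m)$.

### 1.1 Other Related Work

**Inference-aware alignment.** Chow et al. (2025) and Balashankar et al. (2025) train a model for a given selection rule and one reward. Cai and Zheng (2026) show that $N$ samples from one policy can attain a population win rate of $N/(N+1)$ against any single response. Their guarantee concerns one selection and averages over users. Ours concerns repeated selection and holds for each user against that user's own specialist. Ma et al. (2026) fix the base model and learn the selector, which is the reverse of our problem.

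**Learning from choices.** The closest work is contextual recommendation (Gollapudi et al., 2021), where centroid cuts give regret $O(m\log H)$. We borrow their strategy of shrinking a convex body that retains a small ball around the true weights. Horizon-free bounds are now known (Sakaue, 2026; Gupta et al., 2026). In these works the learner is shown the user's best action among *all* actions. Gollapudi et al. also study a variant in which the user returns any action at least as good as those offered. They prove that two offers can then force regret $\min\{2^{\Omega(m)},\Omega(H)\}$.

In dueling bandits and dueling optimization (Saha, 2021; Blum et al., 2023), and in online personalization (Puech et al., 2026), the learner chooses the alternatives and knows what was compared. A base model does neither. Its candidates are independent draws from one distribution, and it sees only the winner. Charging regret only for the winner follows the weak regret of Chen and Frazier (2017). Our use of feature differences as evidence resembles coactive learning (Shivaswamy and Joachims, 2012).

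**Meta-learning.** IAMA was motivated by MAML (Finn et al., 2017). Our model adapts through its context, as in Duan et al. (2016), but receives no reward signal.

## 2 Problem Settings

Let $\mathcal Y$ be a finite set of responses and let $\pi_{\rm ref}(\cdot\mid x)$ be a reference policy. There are $m\ge2$ known criteria, collected in a vector $\phi(x,y)\in[0,1]^m$. A user is a point $w$ of the probability simplex $\Delta_m$, with reward
$$r_w(x,y)=\langle w,\phi(x,y)\rangle .$$
The vertices of $\Delta_m$ give $m$ arbitrary reward functions, as in Takakura et al. (2026). We omit $x$ when it is clear, and all logarithms are natural.

**Turn-wise selection.** Fix $H\ge2$ and $N\ge2$. At each turn $t=1,\dots,H$:

1. A prompt $x_t$ arrives. It may depend arbitrarily on $w$ and on the past.
2. The base model draws $N$ independent candidates from $\pi(\cdot\mid h_t)$, where $h_t=(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ is the transcript.
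3. A selector accepts one candidate $y_t$, and the others are discarded.

The selector is *$\xi$-accurate* if $r_w(y_t)$ is always within $\xi$ of the best candidate's reward. The case $\xi=0$ is BoN with arbitrary tie-breaking. A positive $\xi$ covers a user whose true reward is uniformly within $\xi/2$ of some $r_w$.

**Specialists.** For $L\ge1$, define
$$V_L(w,x)=\max\{\mathbb E_{y\sim p}[r_w(x,y)] : p\le L\,\pi_{\rm ref}(\cdot\mid x)\},$$
where $p$ ranges over distributions on $\mathcal Y$. The admissible $p$ include best-of-$L$ sampling from $\pi_{\rm ref}$. They also include the KL-regularized optimum $p\propto\pi_{\rm ref}\,e^{r_w/\beta}$ whenever $e^{1/\beta}\le L$. A specialist that uses BoN itself is covered by replacing $L$ with $NL$. For large $L$, $V_L$ is the largest reward in the support of $\pi_{\rm ref}$.

## 3 Proposed Framework: Meta-Alignment Through Selection

We seek one base model $\pi$ that makes
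$$\mathrm{Reg}(\pi,w)=\mathbb E\sum_{t=1}^H\big[V_L(w,x_t)-r_w(x_t,y_t)\big]$$
small for all $w$ at once. The comparison is made on the prompts that actually occur. If prompts do not depend on earlier responses, this is the gap to the specialist's total reward. In that case, minimizing average regret over a population of users is IAMA for the whole conversation, and any upper bound on regret also applies to the population average at its optimum.

### 3.1 Comparison with One-Shot and Greedy Approaches

There are two direct ways to apply IAMA to a conversation. The *one-shot* approach draws $N$ complete sequences of responses and selects once. The *greedy* approach selects at every turn. Given $h_t$, it uses a distribution that maximizes the posterior expected reward of the response accepted at that turn. This is the concave IAMA objective without regularization, with the posterior over users as weights.

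**Proposition 3.1.** *Let $m\ge4$, $k=\lceil e^{\lfloor m/4\rfloor/8}\rceil$, $L\ge k+1$ and $\xi=0$. There is an instance with one prompt and $k$ equally likely users on which the average regret is at least:*

*(a) $\frac H4(1-N/k)$ for every one-shot model, and for every base model that ignores the transcript;*

*(b) $\frac H4(1-2NH/k)$ for every greedy base model;*

*(c) $\frac18\min\{H,\lfloor\log(k/2)/\log N\rfloor\}$ for every base model.*

The proof is in Appendix B. Part (b) shows that exact inference about the user is not enough: the model must sometimes give up reward to obtain information. Part (c), an analogue of a lower bound of Blum et al. (2023), shows that some polynomial dependence on $m$ is unavoidable.

## 4 Proposed Method: Probe or Serve

The base model keeps a convex body $K\subset\mathbb R^m$ of plausible weights, with centroid $c$. At each turn it either *probes* or *serves*. It probes when there is a distribution whose responses look almost equally good to $c$ but differ for other members of $K$. Otherwise it serves the responses that are best for $c$, and explores with a small probability $q$.

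Exploration hurts only when all $N$ candidates are exploratory, which has probability $q^N$. An error in $c$ is detected at a rate proportional to $q$. Balancing $Hq^N$ against $1/q$ suggests the rate $H^{1/(N+1)}$.

Two obstacles stand in the way of this calculation. First, there may be exponentially many responses to explore. Second, the model cannot tell whether an accepted exploratory response beat a good candidate or merely beat other exploratory ones. Probes remove the first obstacle, and a family of counting tests removes the second.

**Parameters.** Set
$$\kappa=\tfrac1{160},\qquad \varepsilon=\max\{\tfrac1H,\,640\xi\},\qquad \delta=\tfrac{\kappa\varepsilon}4,\qquad \alpha=\tfrac1{1600LH^3},\qquad D=\tfrac{28(m+2)}\kappa .$$
Note that $\xi\le\delta$. We assume $\varepsilon\le1$, since otherwise $\pi_{\rm ref}$ satisfies our bounds trivially. Let $G$ consist of the points of $\Delta_m$ whose coordinates are multiples of $1/\lceil m/\delta\rceil$. Every user is within $\ell_1$-distance $\delta$ of $G$. Set
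$$\lambda=\log\big(H^3(|G|+2)\big),\qquad \Lambda=\lceil8D\lambda\rceil,\qquad q=\min\{\tfrac1N,\ \tfrac1{192D},\ H^{-1/(N+1)}\}.$$
Distances are measured in the Euclidean norm
$$\|v\|_K=\big(\mathbb E_{\theta\sim\mathrm{Unif}(K)}\langle\theta,v\rangle^2\big)^{1/2}.$$

**Definition 4.1.** A *probe* is a distribution $p\le\pi_{\rm ref}/\alpha$ together with a scale $s\ge\varepsilon$, such that $u(y)=(\phi(y)-\mathbb E_p\phi)/s$ satisfies
$$\|u\|_K\le4\ \text{ and }\ |\langle c,u\rangle|\le\kappa\ \text{ on the support of }p,\qquad \mathbb E_p\|u\|_K\ge\tfrac12 .$$

**Definition 4.2.** Let $\mathcal N(y)=\{y':\|\phi(y')-\phi(y)\|_K\le2\varepsilon\}$. A response $y$ is *heavy* if $\pi_{\rm ref}(\mathcal N(y))\ge\alpha$, and we then write $p_y=\pi_{\rm ref}(\cdot\mid\mathcal N(y))$. A response is *near-heavy* if it lies in $\mathcal N(y)$ for some heavy $y$.

The next lemma removes the first obstacle.

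**Lemma 4.3.** *Let $K\subseteq\{\theta:\|\theta\|_1\le2\}$ be a convex body. Suppose that no probe exists at the current prompt. Then:*

*(a) the responses that are not heavy have total $\pi_{\rm ref}$-mass less than $1/(LH)$;*

*(b) for all near-heavy $y,y'$ and all $\theta\in K$, the vector $v=\phi(y)-\phi(y')$ satisfies*
$$|\langle\theta,v\rangle|\le D\big(|\langle c,v\rangle|+\varepsilon\big).$$

The proof is in Appendix C. When no probe exists, every plausible reward is thus approximately a Lipschitz function of the single number $\langle c,\phi(y)\rangle$. It suffices to explore that number.

**Algorithm 1 (Probe or Serve).** Start with $K=\{\theta:\|\theta\|_1\le2\}$. The turns are divided into epochs. Each epoch ends with a cut of $K$, after which all counters are reset.

*Probing turn (a probe exists).*

1. Choose a probe $p_t$, with associated function $u_t$, and set $\pi(\cdot\mid h_t)=p_t$.
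2. If this is the $\Lambda$-th probing turn of the epoch, average over these turns to form
$$F(\theta)=\frac1\Lambda\sum_t\Big[\langle\theta,u_t(y_t)\rangle-\tfrac14\mathbb E_{p_t}|\langle\theta,u_t\rangle|\Big].$$
Replace $K$ by $K\cap\{F\ge-\kappa\}$.

*Serving turn (no probe exists).*

1. Let $a_t$ be a heavy response that maximizes $\langle c,\phi\rangle$. Put $v_t(y)=\phi(y)-\phi(a_t)$, and call $\ell_t(y)=-\langle c,v_t(y)\rangle$ the *level* of $y$.
2. Define $\nu_t$ as follows. Draw $U$ uniformly from $[0,2]$, take the heavy response $y$ whose level is nearest to $U$, and sample from $p_y$. Set
$$\pi(\cdot\mid h_t)=(1-q)\,p_{a_t}+q\,\nu_t .$$
3. For $z\in\Delta_m$, define
$$T_t(z)=\{y\text{ near-heavy}:\ \ell_t(y)\ge4D\varepsilon,\ \ \langle z,v_t(y)\rangle\ge2D\varepsilon\}.$$
Call the turn a *hit* for $z$ if $y_t\in T_t(z)$. Let $n(z)$ be the number of hits in the epoch. Let $Q(z)$ be the sum of $Nq\,\nu_t(T_t(z))$ over the serving turns of the epoch.
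4. If some $z\in G$ has $n(z)\ge\Lambda+Q(z)/12$, let $\bar u$ be the average of $v_t(y_t)/\ell_t(y_t)$ over its hits. Replace $K$ by $K\cap\{\theta:\langle\theta,\bar u\rangle\ge-1\}$.

All choices are made by fixed rules, and a cut that would leave no interior leaves $K$ unchanged. Since $F$ is concave, $K$ stays convex. The state can be recomputed from $h_t$, so Algorithm 1 defines an ordinary base model with no hidden memory.

## 5 Regret Analysis

### 5.1 Upper Bounds

Below, $C$ denotes an absolute constant.

**Theorem 5.1.** *Let $m,N,H\ge2$, $L\ge1$ and $\xi\ge0$. The base model of Algorithm 1 satisfies*
$$\pi(\cdot\mid h_t)\le1600LH^3\,\pi_{\rm ref}(\cdot\mid x_t)$$
*at every transcript. For every $w\in\Delta_m$, every prompt process and every $\xi$-accurate selector,*
$$\mathrm{Reg}(\pi,w)\le C\,m^4\log^2(mH)\,\big(H^{1/(N+1)}+m\big)+C\,m^2\xi H .$$

The proof is in Appendix D. In particular, the KL divergence from the reference is at most $\log L+3\log H+8$ per turn. With an exact selector, two samples from this model match best-of-$L$ sampling from the reference up to vanishing average loss. This holds for any $L$ and for all users simultaneously.

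The search over $G$ can be dropped at the price of one sample in the exponent.

**Theorem 5.2.** *Modify Algorithm 1 as follows. Take $\lambda=\log(3H^3)$ and $q=\min\{1/N,H^{-1/N}\}$. Use the single test set $T_t=\{y\text{ near-heavy}:\ell_t(y)\ge4D\varepsilon\}$, and cut as soon as it has $\Lambda$ hits. In the setting of Theorem 5.1, the same likelihood ratio bound holds, and*
$$\mathrm{Reg}(\pi,w)\le C\,m^3\log^2(H)\,H^{1/N}+C\,m^2\xi H .$$

The proof is in Appendix D.5.

### 5.2 Lower Bound

**Theorem 5.3.** *Let $N\ge2$, $L\ge2$ and $\xi=0$. Suppose that $m\ge32\log H+4$ and $H^{1/(N+1)}\ge8N$. There is an instance with two responses per prompt and i.i.d. prompts, together with a distribution over users, on which every base model has average regret at least*
$$\frac{H^{1/(N+1)}}{512\,N}.$$
*This holds even if the base model sees all rejected candidates and has no likelihood ratio constraint.*

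The proof is in Appendix E.

Take $m=\lceil32\log H\rceil+4$ and $\xi=0$. For each fixed $N\ge2$ and $L\ge2$, Theorems 5.1 and 5.3 show that the minimax regret is
$$\tilde\Theta\big(H^{1/(N+1)}\big).$$
In particular, no bound of the form $\mathrm{poly}(m)\,H^{a}$ holds with $a<1/(N+1)$, and hiding the rejected candidates does not change the exponent. For the same $m$, a budget of order $\log H/\log\log H$ is necessary and sufficient for polylogarithmic total regret.

## 6 Conclusion

Repeated selection tells a base model about its user, even when only the accepted responses are kept. For linear preferences, this reduces the sampling budget of meta-alignment from exponential in the number of criteria to two, once the conversation is polynomially long. The optimal regret exponent is $1/(N+1)$ when there are at least logarithmically many criteria.

Several questions remain. We have not determined the optimal power of $m$, or the optimal exponent when $m$ is fixed and $H\to\infty$. Our benchmark does not account for the effect of a response on later prompts, and it compares rewards under a likelihood ratio budget instead of a KL penalty. Finally, Algorithm 1 specifies a target policy, and we do not show that it can be trained efficiently. Proposition 3.1(b) shows that such training cannot, in general, optimize each turn in isolation.

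## A Auxiliary Lemmas

We use four published facts.

- A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).
- If the uniform distribution on a convex body in $\mathbb R^m$ has mean zero and identity covariance, the body lies in the centered ball of radius $m+1$ (Kannan et al., 1995).
- A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala, 2007).
- A binomial random variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980).

**Lemma A.1.** *Let $K\subseteq\{\theta:\|\theta\|_1\le2\}$ be a convex body with centroid $c$. For all $v\in\mathbb R^m$,*
$$|\langle c,v\rangle|\le\|v\|_K\le2\|v\|_\infty,\qquad \max_{\theta\in K}|\langle\theta,v\rangle|\le(m+2)\|v\|_K,\qquad \mathbb E_{\theta\sim\mathrm{Unif}(K)}|\langle\theta,v\rangle|\ge\tfrac15\|v\|_K .$$

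*Proof.* Assume $v\neq0$. Let $\sigma^2$ be the variance of $\langle\theta,v\rangle$, so that $\|v\|_K^2=\sigma^2+\langle c,v\rangle^2$. The first claim is immediate. The second follows from $|\langle\theta-c,v\rangle|\le(m+1)\sigma$ on $K$.

The variable $\langle\theta,v\rangle$ is log-concave, so its density is at most $1/\sigma$. Hence
$$\mathbb E|\langle\theta,v\rangle|\ge\int_0^{\sigma/2}(1-2a/\sigma)\,da=\sigma/4 .$$
Also $\mathbb E|\langle\theta,v\rangle|\ge|\langle c,v\rangle|$. Therefore $\|v\|_K^2\le17(\mathbb E|\langle\theta,v\rangle|)^2$. ∎

**Lemma A.2.** *Let $I_t$ be adapted indicators with conditional means $P_t$. On any fixed interval of turns, each of the inequalities*
$$\sum I_t\ge\tfrac12\sum P_t-\lambda,\qquad \sum I_t\le2\sum P_t+\lambda$$
*fails with probability at most $e^{-\lambda}$.*

*Proof.* Conditionally on the past, $\mathbb Ee^{-I_t}\le e^{-P_t/2}$ and $\mathbb Ee^{I_t}\le e^{2P_t}$. Apply Markov's inequality to the resulting supermartingales. ∎

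**Lemma A.3.** *Let $X$ have mean zero and satisfy $|X|\le B$. Let $X^*$ be the maximum of $N\ge2$ independent copies of $X$, and put $Z=X^*-\frac14\mathbb E|X|$. Then $\mathbb E\,e^{-Z/(14B)}\le1$.*

*Proof.* Put $b=\mathbb E|X|$ and $g=\mathbb EX^*$. For an independent copy $X'$,
$$g\ge\mathbb E\max(X,X')=\tfrac12\mathbb E|X-X'|\ge b/2 .$$
Hence $\mathbb EZ\ge g/2$. Writing $X_-$ for the negative part,
$$\mathbb E|X^*|=g+2\,\mathbb E(X^*)_-\le g+2\,\mathbb EX_-=g+b\le3g .$$
Therefore $\mathbb EZ^2\le6Bg+b^2/8\le7Bg$. With $\eta=1/(14B)$ we have $|\eta Z|\le1$, so
$$\mathbb Ee^{-\eta Z}\le1-\eta g/2+7\eta^2Bg=1.\qquad∎$$

**Lemma A.4.** *Let $m\ge4$ and $k\le\lceil e^{\lfloor m/4\rfloor/8}\rceil$. There are users $w^0,\dots,w^k\in\Delta_m$ and vectors $b^0,\dots,b^k\in[0,1]^m$ with the following properties. Every user values $b^0$ at $3/4$. For $j\ge1$, we have $\langle w^j,b^j\rangle=1$ and $\langle w^0,b^j\rangle=\frac14$. For distinct $i,j\ge1$, we have $\langle w^i,b^j\rangle\le\frac12$.*

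*Proof.* This is the Gilbert–Varshamov construction. Let $d=\lfloor m/4\rfloor$. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of the words in $\{1,2,3,4\}^d$ agree with a given word in more than $d/2$ places. A greedy choice therefore yields $k$ words that pairwise agree in at most $d/2$ places.

Split $4d$ coordinates into $d$ blocks of four. Let $b^j$ be the indicator of the coordinates selected by the $j$-th word, and let $w^j=b^j/d$. Let $b^0=\frac34\mathbf 1$, and let $w^0$ be uniform on the $4d$ coordinates. ∎

## B Proof of Proposition 3.1

Take responses $y^0,\dots,y^k$ with $\phi(y^j)=b^j$ from Lemma A.4, and let $\pi_{\rm ref}$ be uniform. The user is $w^J$, with $J$ uniform on $\{1,\dots,k\}$. Then $V_L=1$, and every turn with $y_t\ne y^J$ costs at least $1/4$.

**(a)** In both cases, the $NH$ sampled responses are independent of $J$. In expectation, at most $NH/k$ of them equal $y^J$.

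**(b)** Fix a transcript, with posterior $\mu$ on $J$. Let $E_1$ be the event that $y^J$ is a candidate. Let $E_2$ be the event that neither $y^J$ nor $y^0$ is a candidate. The accepted reward is $1$ on $E_1$, at most $1/2$ on $E_2$, and $3/4$ otherwise.

A greedy model does at least as well as the point mass at $y^0$, so $\mathbb P(E_2)\le\mathbb P(E_1)$. Moreover, $\mathbb P(E_1)\le N\max_j\mu_j$. Hence $y_t\ne y^0$ has conditional probability at most $2N\max_j\mu_j$.

Let $s_t$ be the probability that $y_1=\dots=y_t=y^0$, with $s_0=1$. On this transcript, Bayes' rule gives $\max_j\mu_j\le1/(ks_t)$. Therefore $s_{t+1}\ge s_t-2N/k$, and $s_H\ge1-2NH/k$. The regret is at least $Hs_H/4$.

**(c)** For every user, $\mathbb P(y_t=y\mid h_t)\le N\pi(y\mid h_t)$. So the law of $(y_1,\dots,y_t)$ given $J=j$ is at most $N^t$ times its law under $\pi$ without selection. The latter does not depend on $j$. Averaging over $j$ gives $\mathbb P(y_t=y^J)\le N^t/k$, which is at most $1/2$ for $t\le\log(k/2)/\log N$. ∎

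## C Proof of Lemma 4.3

**(a)** Suppose that the non-heavy responses have mass at least $1/(LH)$. Since $\varepsilon\ge1/H$, this is at least $10\alpha/(\kappa\varepsilon^2)$. We construct a probe.

The values $\langle c,\phi(y)\rangle$ lie in $[-2,2]$. Split this range into at most $5/(\kappa\varepsilon)$ intervals of length at most $\kappa\varepsilon$. For one interval, the set $S$ of non-heavy responses with values in it has mass at least $2\alpha/\varepsilon$.

Let $f(a)$ be the largest $\pi_{\rm ref}$-mass of a subset of $S$ whose features lie in one closed $\|\cdot\|_K$-ball of radius $a$. We have two bounds on $f$.

- A subset of $S$ that fits in a ball of radius $\varepsilon$ is contained in $\mathcal N(y)$ for each of its members $y$. Thus $f(\varepsilon)<\alpha$.
- The cube $[0,1]^m$ lies in a ball of radius $1$, by Lemma A.1. Thus $f(a)\ge2\alpha/\varepsilon$ for $a\ge1$.

The least $j\ge0$ with $2^{j+1}\varepsilon\ge1$ satisfies $2^{j+1}\le2/\varepsilon$. Consequently, there is a least $j\ge0$ such that
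$$f(2^{j+1}\varepsilon)\ge2^{j+1}\alpha .$$
Put $s=2^j\varepsilon$ for this $j$. By minimality, or by the first bound if $j=0$, we have $f(s)<2^j\alpha\le f(2s)/2$.

Let $p$ be $\pi_{\rm ref}$ conditioned on a set that attains $f(2s)$. Then $p\le\pi_{\rm ref}/\alpha$. Its features and their mean lie in a ball of radius $2s$, so $\|u\|_K\le4$. Their values under $c$ lie in an interval of length $\kappa\varepsilon$, so $|\langle c,u\rangle|\le\kappa$. Finally,
$$p(\|u\|_K\le1)\le f(s)/f(2s)<\tfrac12,$$
so $\mathbb E_p\|u\|_K\ge\frac12$. Hence $(p,s)$ is a probe, a contradiction.

**(b)** First let $y,y'$ be heavy. Suppose that $\|v\|_K\ge16\varepsilon/\kappa$ and $|\langle c,v\rangle|\le\kappa\|v\|_K/2$. Take $p=(p_y+p_{y'})/2$ and $s=\|v\|_K/2$. On the support of $p$,
$$u=\pm v/\|v\|_K+e,\qquad \|e\|_K\le4\varepsilon/s\le\kappa/2 .$$
Thus $\|u\|_K\in[1-\kappa/2,\,1+\kappa/2]$ and $|\langle c,u\rangle|\le\kappa$, so $(p,s)$ is a probe. Since no probe exists, all heavy pairs satisfy
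$$\|v\|_K\le\big(2|\langle c,v\rangle|+16\varepsilon\big)/\kappa .$$
Passing to a near-heavy pair changes both $\|v\|_K$ and $|\langle c,v\rangle|$ by at most $4\varepsilon$. Near-heavy pairs therefore satisfy $\|v\|_K\le(2|\langle c,v\rangle|+28\varepsilon)/\kappa$. The second inequality of Lemma A.1 completes the proof. ∎

## D Proofs of Theorems 5.1 and 5.2

Every distribution used by the model is a mixture of distributions bounded by $\pi_{\rm ref}/\alpha$. This proves the likelihood ratio bound.

Fix $w$, and choose $z^*\in G$ with $\|z^*-w\|_1\le\delta$. Write $K_t$ for the body at turn $t$. Conditional probabilities below are given the entire past and $x_t$.

### D.1 A Single Serving Turn

Consider a serving turn with $w\in K_t$. Call a candidate *safe* if it is drawn from the component $p_{a_t}$, and *exploratory* otherwise. By Lemma A.1, a safe candidate $y$ satisfies $|\langle w,v_t(y)\rangle|\le2(m+2)\varepsilon$. Since $2(m+2)\varepsilon+\xi+\delta<D\varepsilon$,
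$$\langle w,v_t(y_t)\rangle\ge-D\varepsilon\quad\text{whenever some candidate is safe.}\tag{1}$$
Call a hit *false* if $\langle w,v_t(y_t)\rangle<-D\varepsilon$. Define
$$\gamma_t=\max_{y\text{ heavy}}\langle w,v_t(y)\rangle\in[0,1].$$

**Lemma D.1.** *At a serving turn with $w\in K_t$:*

*(a) for every $z$, a false hit for $z$ has probability at most $Nq^N\nu_t(T_t(z))$;*

*(b) if $\|z-w\|_1\le\delta$, a hit for $z$ has probability at least $Nq\,\nu_t(T_t(z))/e$;*

*(c) if $\|z-w\|_1\le\delta$ and $\gamma_t\ge10D^2\varepsilon$, then $\nu_t(T_t(z))\ge\gamma_t/(16D)$.*

*Proof.* (a) By (1), a false hit requires that all $N$ candidates are exploratory and that one of them lies in $T_t(z)$.

(b) A response $y\in T_t(z)$ has $\langle w,v_t(y)\rangle\ge2D\varepsilon-\delta$, so it beats every safe candidate by more than $\xi$. It is therefore accepted if it is the only exploratory candidate. This event has probability $Nq(1-q)^{N-1}\nu_t(T_t(z))$, and $(1-q)^{N-1}\ge1/e$ because $q\le1/N$.

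(c) Let $y^*$ attain $\gamma_t$. All heavy responses have levels in $[0,2]$. Hence $|U-\ell_t(y^*)|\le\gamma_t/(8D)$ has probability at least $\gamma_t/(16D)$.

On this event, the chosen heavy response has level within $\gamma_t/(4D)$ of $\ell_t(y^*)$. The response $y$ sampled from its neighborhood has level within $\gamma_t/(4D)+2\varepsilon$ of $\ell_t(y^*)$. Lemma 4.3(b), applied to $y$ and $y^*$, gives
$$\langle w,v_t(y)\rangle\ge\gamma_t-\gamma_t/4-3D\varepsilon\ge\gamma_t/2\ge5D^2\varepsilon .$$
In particular, $\langle z,v_t(y)\rangle\ge2D\varepsilon$.

Applying Lemma 4.3(b) to $y$ and $a_t$ now gives $|\ell_t(y)|\ge5D\varepsilon-\varepsilon\ge4D\varepsilon$. A near-heavy response has level at least $-2\varepsilon$, so $\ell_t(y)\ge4D\varepsilon$. Thus $y\in T_t(z)$. ∎

### D.2 The Good Event

At a probing turn with $w\in K_t$, let
$$Z_t=\max_{\text{candidates }y}\langle w,u_t(y)\rangle-\tfrac14\mathbb E_{p_t}|\langle w,u_t\rangle| .$$
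At all other turns, let $Z_t=0$. By Lemma A.1, Lemma A.3 applies with $B=4(m+2)$.

Let $\mathcal E$ be the event that the following inequalities hold on every interval of turns. In (3) and (4), only serving turns with $w\in K_t$ are counted.
$$\sum Z_t\ge-56(m+2)\lambda,\tag{2}$$
$$\#\{\text{hits for }z^*\}\ge\tfrac16\sum Nq\,\nu_t(T_t(z^*))-\lambda,\tag{3}$$
$$\#\{\text{false hits for }z\}\le2q^{N-1}\sum Nq\,\nu_t(T_t(z))+\lambda\qquad\text{for all }z\in G.\tag{4}$$
For a fixed interval, (2) fails with probability at most $e^{-\lambda}$, by Lemma A.3 and Markov's inequality. The same holds for (3) and for each instance of (4), by Lemmas A.2 and D.1. There are at most $H^2$ intervals, so $\mathbb P(\mathcal E^c)\le1/H$.

### D.3 Cuts Are Valid and Make Progress

**Lemma D.2.** *On $\mathcal E$, every $K_t$ contains $W=\{\theta:\|\theta-w\|_1\le\delta\}$, and each cut removes at least a fraction $400^{-2}$ of the volume. Consequently, the number of epochs is $n_{\rm ep}=O(m\log H)$.*

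*Proof.* The initial body contains $W$. Suppose that the body $K$ of the current epoch does, and consider the cut that ends the epoch.

*Cut after probing.* The selector is $\xi$-accurate and every probe has scale at least $\varepsilon$. Together with (2) and $\Lambda\ge8D\lambda$, this gives
$$F(w)\ge-\frac{56(m+2)\lambda}{\Lambda}-\frac\xi\varepsilon\ge-\frac\kappa2 .$$
Since $\|u_t\|_\infty\le1/\varepsilon$, we have $|F(\theta)-F(w)|\le5\delta/(4\varepsilon)<\kappa/2$ on $W$. So the cut retains $W$.

Now let $\theta$ be uniform on $K$. Definition 4.1 and Lemma A.1 give
$$\mathbb EF(\theta)\le\kappa-\tfrac14\cdot\tfrac15\cdot\tfrac12=-3\kappa .$$
Minkowski's inequality and $\|u_t\|_K\le4$ give $(\mathbb EF(\theta)^2)^{1/2}\le5$. By Cauchy–Schwarz,
$$2\kappa\le\mathbb E[-F-\kappa]\le\mathbb E\big[-F\,\mathbf 1\{F<-\kappa\}\big]\le5\,\mathbb P(F<-\kappa)^{1/2}.$$
The removed fraction is thus at least $(2\kappa/5)^2=400^{-2}$.

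*Cut after serving.* Suppose that $z$ triggers the cut. Then $Q(z)\le12n(z)$ and $\lambda\le n(z)/(8D)$. By (4) and $q^{N-1}\le1/(192D)$, the number of false hits for $z$ is at most
$$24q^{N-1}n(z)+\frac{n(z)}{8D}\le\frac{n(z)}{4D}.\tag{5}$$
Every hit has $\ell_t(y_t)\ge4D\varepsilon$. A hit that is not false therefore satisfies $\langle w,v_t(y_t)\rangle/\ell_t(y_t)\ge-1/4$. By Lemma 4.3(b), a false hit satisfies $\langle w,v_t(y_t)\rangle/\ell_t(y_t)\ge-2D$. Hence $\langle w,\bar u\rangle\ge-3/4$.

Since $\|\bar u\|_\infty\le1/\varepsilon$, we obtain $\langle\theta,\bar u\rangle\ge-3/4-\delta/\varepsilon\ge-1$ on $W$. So this cut also retains $W$. By construction $\langle c,\bar u\rangle=-1$, so the cut passes through the centroid and removes at least a fraction $1/e$ of the volume.

*Number of epochs.* The volume of $W$ is $(\delta/2)^m$ times the initial volume. There are therefore at most $400^2\,m\log(2/\delta)$ cuts, and $\delta\ge1/(640H)$. ∎

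### D.4 Summing the Regret

Work on $\mathcal E$. There are at most $\Lambda n_{\rm ep}$ probing turns, and each costs at most one.

At a serving turn, Lemma 4.3(a) shows that any $p\le L\pi_{\rm ref}$ puts mass at most $1/H$ on non-heavy responses. Hence $V_L(w,x_t)\le r_w(a_t)+\gamma_t+1/H$. By (1),
$$V_L(w,x_t)-r_w(y_t)\le\gamma_t+D\varepsilon+\tfrac1H+\mathbf 1\{\text{no candidate is safe}\}.\tag{6}$$
The expected sum of the indicators is at most $Hq^N$.

It remains to bound the sum of the $\gamma_t$. Fix an epoch. No test has triggered before its last serving turn, so just before that turn (3) gives
$$\tfrac16Q(z^*)-\lambda\le n(z^*)<\Lambda+\tfrac1{12}Q(z^*).$$
Thus $Q(z^*)\le12(\Lambda+\lambda)\le24\Lambda$ at that time. The last serving turn adds at most $Nq\le1$, so
$$Q(z^*)\le25\Lambda\tag{7}$$
throughout the epoch. By Lemma D.1(c), the values $\gamma_t\ge10D^2\varepsilon$ in the epoch sum to at most $400D\Lambda/(Nq)$.

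The event $\mathcal E^c$ contributes at most one to the expected regret. Summing (6) therefore gives
$$\mathrm{Reg}(\pi,w)\le2+\Lambda n_{\rm ep}+11D^2\varepsilon H+\frac{400D\Lambda\,n_{\rm ep}}{Nq}+Hq^N.\tag{8}$$
We have $D=O(m)$ and $\varepsilon H\le1+640\xi H$. Since $|G|\le(\lceil m/\delta\rceil+1)^m$, we also have $\Lambda=O(m^2\log(mH))$. Finally,
$$\frac1{Nq}\le\max\{192D,\ H^{1/(N+1)}\},\qquad Hq^N\le H^{1/(N+1)} .$$
Substituting these bounds into (8) proves Theorem 5.1. ∎

### D.5 Proof of Theorem 5.2

Take $z^*=w$, and use the sets $T_t(w)\subseteq T_t$ only in the analysis. Keep (2) and (3) in the definition of $\mathcal E$.

By (1), a false hit for $T_t$ has probability at most $q^N\le1/H$. Replace (4) by the statement that there are at most $2+\lambda$ false hits for $T_t$ at turns with $w\in K_t$. By Lemma A.2, we again have $\mathbb P(\mathcal E^c)\le1/H$.

Since $2+\lambda\le2\lambda\le\Lambda/(4D)$, at most a fraction $1/(4D)$ of the hits are false at each serving cut. This replaces (5), and Lemma D.2 follows as before.

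Before the last serving turn of an epoch there are fewer than $\Lambda$ hits for $T_t$, and hence for $T_t(w)$. So (3) gives $Q(w)\le6(\Lambda+\lambda)+1$ throughout the epoch, which implies (7). Thus (8) still holds. Now $\Lambda=O(m\log H)$, $1/(Nq)\le H^{1/N}$ and $Hq^N\le1$, which gives the stated bound. ∎

## E Proof of Theorem 5.3

Put
$$A=H^{1/(N+1)},\qquad n_0=\lfloor A/(8N)\rfloor\ge1,\qquad k=\lfloor H/n_0\rfloor .$$
Then $n_0\ge A/(16N)$ and $n_0\le H/k\le2n_0\le A/(4N)$. The assumption on $m$ gives $e^{\lfloor m/4\rfloor/8}\ge H\ge k$, so Lemma A.4 applies.

**The instance.** Prompts are i.i.d. and uniform on $\{1,\dots,k\}$. Prompt $j$ has a *common* response with features $b^0$ and a *special* response with features $b^j$. The reference policy is uniform on the two, so $V_L$ is the larger of the two rewards.

The user is $w^0$ with probability $1/2$, and is otherwise uniform on $w^1,\dots,w^k$. User $w^j$ prefers the special response at prompt $j$, by $1/4$. In every other combination of user and prompt, the common response is strictly preferred.

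**The cost of exploring.** Fix a base model, which may see all past candidates. Let $q_t$ be the probability that it gives to the special response at turn $t$. Write $\mathbb P_j$, $\mathbb E_j$ and $R_j$ for probability, expectation and regret under $w^j$.

User $w^0$ loses $1/2$ exactly when all candidates are special, so
$$R_0=\tfrac12\sum_t\mathbb E_0[q_t^N].$$
If $R_0\ge A/2$, the average regret is at least $A/4$ and we are done. Otherwise, Jensen's inequality gives
$$\frac1H\sum_t\mathbb E_0[q_t]\le\Big(\frac{2R_0}H\Big)^{1/N}\le\Big(\frac AH\Big)^{1/N}=\frac1A .$$

**The cost of not exploring.** Let $S_j$ be the event that a special candidate is ever drawn at prompt $j$. By a union bound,
$$\frac1k\sum_{j=1}^k\mathbb P_0(S_j)\le\frac Nk\sum_t\mathbb E_0[q_t]\le\frac{NH}{kA}\le\frac14 .$$
Let $H_j$ be the number of occurrences of prompt $j$. It is binomial with mean $H/k\ge n_0$, so $\mathbb P_0(H_j\ge n_0)\ge1/2$.

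Users $w^0$ and $w^j$ make identical choices until a special candidate is drawn at prompt $j$. The event $\{H_j\ge n_0\}\setminus S_j$ therefore has the same probability under $\mathbb P_0$ and $\mathbb P_j$. On this event, user $w^j$ loses at least $n_0/4$. Regret is nonnegative at every turn, so
$$\frac1k\sum_{j=1}^kR_j\ge\frac{n_0}4\Big(\frac12-\frac14\Big)\ge\frac A{256N}.$$
These users have total probability $1/2$, so the average regret is at least $A/(512N)$. ∎
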